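# Forecast Revisions, Not the Horizon, Set the Price of Lag in Multi-Step Online Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-step forecasts are commonly calibrated by one online quantile tracker per horizon, and the tracker for horizon $j$ receives its feedback $j$ steps late. Such a lag is known to multiply the minimax regret by $\sqrt j$. However, the $H$ trackers predict the same series and are judged by their average. We ask whether the lag must be paid on this average. We prove that the minimax average regret over $T$ steps has order $\sqrt{\bar\delta T}+H$, where $\bar\delta\in[1,H]$ measures how much, and how early, the base model revises its own forecasts. The bound is tight for every revision profile and extends to drifting quantiles. It is attained by a deterministic method that does not know $\bar\delta$ and is valid at every horizon. Without revisions, we determine the minimax value up to an additive $O(\log H)$. For $T\gg H^2$ it matches the lag-free value, including the leading constant.

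## 1 Introduction

A deep forecasting model is usually deployed in a rolling way: at each time it predicts the next $H$ values, with $H=96$ in standard benchmarks. Huang and Qiu [1] equip such a model with confidence intervals. Their method, FFDCI, predicts an error quantile from the model's features and corrects it by online gradient descent, following [2]. Each horizon has its own correction, which must wait for its own feedback.

Two things are asked of these intervals. **Validity** means that the coverage frequency at each horizon tends to $1-\alpha$. **Efficiency** is reported in [1] as an average over horizons. We measure it by the pinball loss that FFDCI optimizes, which charges for length and for misses.

For a single horizon, the cost of lag is settled. The minimax regret has order $\sqrt{jT}$ [3, 4], and the same factor $\sqrt j$ appears against drifting comparators [5]. Averaging the upper bounds gives $\sqrt{HT}$, the best worst-case rate we know of for the average. The lower bounds cannot be averaged, because each uses a different series. In deployment there is one series, and each observation is the target of $H$ intervals. We therefore ask: *how much does lag cost when all horizons are calibrated together?*

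The contributions are as follows.

**Algorithmic Contributions.** We introduce the Horizon Coupled Confidence Interval (HCCI). Later intervals for a target make up for what earlier intervals could not know, so that together they perform like a learner with no lag.

**Theoretical Contributions.** We prove that the factor $H$ in $\sqrt{HT}$ can be replaced by an effective lag $\bar\delta$, computed from the base forecasts without labels, and that this is optimal. We also show that FFDCI pays $\sqrt{HT}$ for every choice of learning rates, even when $\bar\delta=1$.

## 2 Method

### 2.1 Key idea

Suppose that all $H$ decisions about target $u$ are charged the same linear loss. Let $p_u$ be the decision of a lag-free learner, known at time $u-1$. At time $u-j$, horizon $j$ can play

$$w_{u,j}=p_{u-j+1}+(H-j)(p_{u-j+1}-p_{u-j}).$$

It plays the current iterate and adds the newest update once for each of the $H-j$ decisions already issued. The sum telescopes to $\sum_j w_{u,j}=Hp_u$. The average loss is therefore exactly that of the lag-free learner.

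Four obstacles remain. The pinball loss is not linear, the extrapolation can leave the feasible range, revisions give different horizons different losses, and small regret does not imply coverage. The construction below handles each of them.

### 2.2 Problem definition

We consider one channel; several channels can be treated separately. Forecasts are indexed by target $u\in\{1,\dots,T\}$ and horizon $j\in\{1,\dots,H\}$. The value $y_u$ is revealed at time $u$.

At time $u-j$, the base model issues a point forecast $\hat y_{u,j}$ and an error quantile $\hat q_{u,j}$. The calibration method, using everything revealed so far, chooses $a_{u,j}\in\mathbb R$ and outputs

$$C_{u,j}=\{y:|y-\hat y_{u,j}|\le \hat q_{u,j}+a_{u,j}\}.$$

Define the residual $r_{u,j}=|y_u-\hat y_{u,j}|-\hat q_{u,j}$. The interval covers exactly when $r_{u,j}\le a_{u,j}$.

**Assumption 2.1.** For a known $M>0$, $|r_{u,j}|\le M$ for all $u,j$.

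This follows from the boundedness assumption of [1] when $\hat q\ge0$. An *instance* is any sequence of observations and base forecasts satisfying it.

The pinball loss is $\ell(r,a)=\max\{(1-\alpha)(r-a),\alpha(a-r)\}$. For a drift budget $P\ge0$, the average regret is

$$R_P=\max_c\ \frac1H\sum_{j=1}^H\sum_{u=1}^T\big[\ell(r_{u,j},a_{u,j})-\ell(r_{u,j},c_{u,j})\big].$$

The maximum is over arrays $c_{u,j}\in[-M,M]$ with $\frac1H\sum_j\sum_{u<T}|c_{u+1,j}-c_{u,j}|\le P$. In particular, $R_0$ compares with the best constant correction for each horizon.

The *revision* of target $u$ up to lead time $k$ is

$$\rho_{u,k}=\min\Big\{2M,\ \max_{k\le j,l\le H}\big(|\hat y_{u,j}-\hat y_{u,l}|+|\hat q_{u,j}-\hat q_{u,l}|\big)\Big\}.$$

It is nonincreasing in $k$, and $|r_{u,j}-r_{u,l}|\le\rho_{u,k}$ for $j,l\ge k$. The *effective lag* is

$$\delta_u=1+\frac1{2M}\sum_{k=1}^{H-1}\rho_{u,k}\in[1,H],\qquad \bar\delta=\frac1T\sum_{u=1}^T\delta_u .$$

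An instance is *unrevised* if $\bar\delta=1$, as for a fixed seasonal forecast. If the forecasts at all leads $j\ge m$ agree, then $\bar\delta\le m$. If $\rho_{u,k}\le2M\varphi^k$ with $\varphi<1$, then $\bar\delta\le1/(1-\varphi)$ for every $H$.

### 2.3 Run a lag-free rule at every level

For each level $x\in[-M,M]$, define the bits $e_{u,j}(x)=\mathbb I(r_{u,j}>x)$.

A *stable rule* consists of maps $\pi_u:\{0,1\}^{u-1}\to[0,1]$ and numbers $\omega_u\ge H$, both fixed by time $u-H$. We require that changing one of the last $H$ bits from 0 to 1 raises $\pi_u$ by an amount in $[0,1/\omega_u]$. We use two such rules.

**Gradient rule.** Put $\beta=M/(M+P)$ and, for every integer $u$,

$$W_u=\Big(2H^2+\beta\sum_{1\le s\le u-H}\delta_s\Big)^{1/2}.$$

Start from $p_1=1/2$, and let $p_{u+1}$ be $p_u+(e_u-\alpha)/W_u$ clipped to $[0,1]$. Set $\pi_u=p_u$. Clipping is monotone and 1-Lipschitz, so this rule is stable with $\omega_u=W_{u-H}$.

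**Binomial rule.** Let $S_n\sim\mathrm{Bin}(n,\alpha)-n\alpha$, and let $U$ be independent and uniform on $[-H/2,H/2]$. Put $\Phi_n(z)=\mathbb E(z+S_n+U)_+$ and

$$\pi_u=\Phi_{T-u}(Z_{u-1}+1-\alpha)-\Phi_{T-u}(Z_{u-1}-\alpha),\qquad Z_u=\sum_{s\le u}(e_s-\alpha).$$

The derivative $\Phi_n'$ takes values in $[0,1]$, is nondecreasing and is $1/H$-Lipschitz. Hence this rule is stable with $\omega_u=H$.

### 2.4 Update confidence intervals during deployment

**Transfer step.** Fix $u$ and $x$, and omit them from the notation. For $0\le k\le H$, let $p_j^{(k)}$ be $\pi_u$ evaluated on $(e_{1,j},\dots,e_{u-1,j})$ with the last $k$ bits replaced by zeros (all bits, if $k\ge u$). Thus $p_j:=p_j^{(0)}$ is the lag-free decision. Define

$$\theta=H/\omega_u,\qquad \zeta_j=\min\{p_j^{(H)},1-\theta\},\qquad N_k=\sum_{j=1}^Hp_j^{(k)},$$

$$Q_k=\min\Big\{N_k-\sum_{j\le k}\zeta_j,\ H-k\Big\},\qquad w_k=Q_{k-1}-Q_k.\tag{1}$$

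The number $w_k$ uses only bits with index at most $u-k$, so it is available when horizon $k$ must act. The preliminary correction is

$$a^0_{u,j}=-M+\int_{-M}^Mw_{u,j}(x)\,dx.\tag{2}$$

Lemma B.2 shows that $a^0_{u,j}\in[-M,M]$.

**Coverage step.** Fix $j$ and omit it. Let $\kappa=\ln(8T)$ and $\lambda=\min\{1/2,\sqrt{j\kappa/T}\}$. Once $y_s$ is revealed, record

$$g_s=\mathbb I(y_s\in C_s)-(1-\alpha),\qquad g'_s=g_sa^0_s/M.$$

With products over the positive indices $s=u-j,u-2j,\dots$, put

$$b_u=\frac{\lambda}{2j}\Big[\prod_s(1-\lambda g_s)-\prod_s(1+\lambda g_s)\Big].$$

Define $b'_u$ in the same way from $g'$. The final correction is

$$a_u=a^0_u+Mb_u+a^0_ub'_u.\tag{3}$$

**Algorithm 1 (HCCI).** At each time $t$, for each $j$ with $u=t+j\in\{1,\dots,T\}$:

1. Obtain $\hat y_{u,j}$ and $\hat q_{u,j}$ from the base model.
2. Compute $a^0_{u,j}$ from (1) and (2).
3. Compute $a_{u,j}$ from (3) and output $C_{u,j}$.

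### 2.5 Benefits of the proposed approach

**Against per-horizon trackers.** HCCI uses the fact that the horizons share their targets. It still needs no retraining. The integrand in (2) jumps only at past residuals, so the integral is a sum of at most $TH+1$ terms.

**Against models of error dependence.** Methods such as [6] fit the autocorrelation of multi-step errors. The coverage and regret bounds for HCCI hold for every individual sequence.

## 3 Theoretical Results

Throughout, $v=\alpha(1-\alpha)$. All proofs are in Appendix B.

### 3.1 Bound of average coverage

**Theorem 3.1 (Guarantees at every horizon).** With any stable rule, on every instance and for every $j$, HCCI satisfies

$$\Big|\frac1T\sum_{u=1}^T\mathbb I(y_u\in C_{u,j})-(1-\alpha)\Big|\le2\sqrt{\frac{j\ln(8T)}T}.$$

Its regret at horizon $j$ against any constant in $[-M,M]$ is at most $4M\sqrt{jT\ln(8T)}+2M$. Its total loss at horizon $j$ exceeds that of $a^0$ by at most $2M$.

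Thus each horizon is valid and keeps its own minimax rate up to a factor $\sqrt{\log T}$.

### 3.2 Bound of average regret

**Theorem 3.2 (Upper bound).** With the gradient rule, on every instance,

$$R_P\le5\sqrt{M(M+P)\,\bar\delta\,T}+4(M+P)H.$$

**Theorem 3.3 (Lower bound for every revision profile).** Let $2M\ge\rho_1\ge\dots\ge\rho_{H-1}\ge0$ and $\delta=1+\frac1{2M}\sum_k\rho_k$. Suppose $T\ge(1+P/M)H$. For every method, possibly randomized, there is an instance with $\frac1T\sum_u\rho_{u,k}\le\rho_k$ for all $k$ on which

$$\mathbb ER_P\ge\frac v{72}\Big[\sqrt{M(M+P)\,\delta\,T}+(M+P)H\Big].$$

For fixed $\alpha$, the two bounds agree up to a constant. The revision profile matters only through its sum, and the horizon itself enters only additively. In this range of $T$, the rate is never worse than the per-horizon rate $\sqrt{M(M+P)HT}$ of [5]. For long deployments it is smaller by the factor $\sqrt{H/\bar\delta}$.

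FFDCI cannot be tuned to obtain this gain. In the present indexing, it sets $a_{u,j}=0$ for $u\le j$, and for $u\ge j$,

$$a_{u+1,j}=a_{u,j}+\gamma_j\big[\mathbb I(r_{u+1-j,j}>a_{u+1-j,j})-\alpha\big].$$

**Proposition 3.4.** Let $T\ge4H$. There is one unrevised instance on which FFDCI has $R_0\ge v^2M\sqrt{HT}/24$ for all $\gamma_1,\dots,\gamma_H>0$.

### 3.3 Minimax value without revisions

Let $\mathcal R^*$ be the infimum over methods of the supremum of $\mathbb ER_0$ over unrevised instances.

**Theorem 3.5.** If $H\ge2$ and $T\ge H\lceil(\ln H)/v\rceil$, then

$$M\,\mathbb E|S_T+U|-M(1+\ln H)\ \le\ \mathcal R^*\ \le\ M\,\mathbb E|S_T+U|.$$

HCCI with the binomial rule attains the upper bound to within $2M$.

With no lag, Cover's argument [7] gives the value $M\mathbb E|S_T|$. Up to the logarithmic term, the whole effect of the $H$ lags is therefore one extra uniform variable of width $H$. Since $\mathbb E|U|=H/4$, we get $\mathcal R^*\sim M\sqrt{2vT/\pi}$ when $\alpha$ is fixed and $T/H^2\to\infty$.

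For example, take $\alpha=0.1$, $H=96$ and $T=10^4$. The normal approximation gives $24M$ with no lag and $33M$ for the upper bound above. The single-horizon minimax values, about $M\sqrt{2vjT/\pi}$, average to $158M$.

### 3.4 Bound of MACE

For a random instance, let $F_{u,j}$ be the distribution function of $r_{u,j}$ given the information at time $u-j$. The mean absolute coverage error of [1] is

$$\mathrm{MACE}_j=\frac1T\sum_u|F_{u,j}(a_{u,j})-(1-\alpha)|.$$

**Corollary 3.6.** Suppose each $F_{u,j}$ is $L$-Lipschitz, and the array of their $(1-\alpha)$-quantiles almost surely respects the budget $P$. Then

$$\frac1H\sum_j\mathbb E\,\mathrm{MACE}_j\le\sqrt{2L\,\mathbb ER_P/T}.$$

So Theorem 3.2 also bounds the average MACE, with $\bar\delta$ in place of $H$ in the leading term. We do not claim that the resulting exponent of $T$ is optimal.

## 4 Conclusion

When all horizons of a rolling forecast are scored together, the multiplicative price of lag is set by the revisions of the base model. We determined this price for every revision profile and attained it with a method that is valid at each horizon.

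The results are theoretical, and we have not measured $\bar\delta$ for trained networks. It remains open whether the factor $\sqrt j$ in the coverage bound can also be reduced while keeping optimal average regret.

## Appendix A: Related Work

### A.1 Conformal prediction for multi-step time series

Separate trackers for each horizon appear in [1, 8]. Wang and Hyndman [6] add a model of the dependence between errors. El Halabi and Brandt [9] prove coverage bounds under delay and study the ratio of delay to residual memory by simulation. Their memory is a property of the residual process, whereas $\bar\delta$ is a property of the forecasts. Kim et al. [10] control the maximum regret over horizons, a problem that separates by horizon.

### A.2 Online learning with delay

The closest results are the single-lag minimax theorems [3, 5, 11]. Our lower bounds adapt their device of repeating an outcome over a block. The new difficulty is that short horizons can exploit the repetition. Korotin et al. [12] aggregate whole forecast paths under an averaged loss. Flaspohler et al. [13] reduce the cost of delay when the missing feedback can be guessed accurately; our gain needs no such guesses. We know of no earlier minimax result for the average over horizons.

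### A.3 Sources of the tools

The decomposition into levels is the mixture representation of [14]. The gradient rule is that of [15] with a standard adaptive step. The binomial rule is Cover's [7] with a smoothed payoff, analogous to hedging under a gamma constraint [16]. The coverage step combines coin betting [17], the addition of learners [18] and the regret-to-coverage argument of [19]. The passage from regret to MACE follows the plan of [1]. The transfer (1), its analysis under revisions and the matching lower bounds are the new parts.

## Appendix B: Proofs

Integrals over levels run from $-M$ to $M$.

**Lemma B.1.** Let $|r|\le M$ and $e(x)=\mathbb I(r>x)$. Let $w$ take values in $[0,1]$, and put $a=-M+\int w$. Then

$$\ell(r,a)-\ell(r,-M)\le\int w(x)(\alpha-e(x))\,dx,$$

with equality if $w(x)=\mathbb I(a>x)$.

*Proof.* The left side equals $\int_{-M}^a(\alpha-e)=\alpha(a+M)-\min\{a+M,r+M\}$. Moreover, $\int we\le\min\{\int w,\int e\}=\min\{a+M,r+M\}$. ∎

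**Lemma B.2 (Transfer).** For any stable rule, $w_{u,j}(x)\in[0,1]$, and for every $u$,

$$\frac1H\sum_j\int(w_{u,j}-p_{u,j})(\alpha-e_{u,j})\,dx\le\frac{2M(\delta_u-1)}{\omega_u}.$$

*Proof.* Fix $u$ and $x$.

**Step 1: feasibility.** Stability gives $0\le N_{k-1}-N_k\le\theta$. From $k-1$ to $k$, the first argument of the minimum in (1) falls by $N_{k-1}-N_k+\zeta_k\in[\zeta_k,1]$. The second falls by 1. Hence $w_k\in[\zeta_k,1]\subseteq[0,1]$.

Since $N_0\le H$ and $N_H\ge\sum_j\zeta_j$, we have $Q_0=N_0$ and $Q_H=0$. Therefore

$$\sum_jw_j=\sum_jp_j.\tag{4}$$

**Step 2: partial sums.** We have $0\le p_j-p_j^{(H)}\le\theta$ and $p_j\le1$, so $0\le p_j-\zeta_j\le\theta$. Also,

$$\sum_{j\le k}(w_j-\zeta_j)=\max\Big\{N_0-N_k,\ N_0-(H-k)-\sum_{j\le k}\zeta_j\Big\}\le k\theta.$$

For the second argument we used $N_0-(H-k)\le\sum_{j\le k}p_j$.

For any $A\subseteq\{1,\dots,k\}$, both $\sum_A(w_j-\zeta_j)$ and $\sum_A(p_j-\zeta_j)$ thus lie in $[0,k\theta]$. It follows that

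$$\Big|\sum_{j\in A}(w_j-p_j)\Big|\le k\theta.\tag{5}$$

**Step 3: integration.** Let $A=\{j:e_{u,j}\ne e_{u,H}\}$, and let $J(x)$ be its largest element, or 0 if it is empty. By (4) and (5),

$$\sum_j(w_j-p_j)(\alpha-e_{u,j})=\sum_{j\in A}(w_j-p_j)(e_{u,H}-e_{u,j})\le\theta J(x),$$

because the last factor is the same sign $\pm1$ throughout $A$.

For $1\le k<H$, we have $J(x)\ge k$ exactly when $\min_{j\ge k}r_{u,j}\le x<\max_{j\ge k}r_{u,j}$. Hence $\int J\le\sum_k\rho_{u,k}=2M(\delta_u-1)$. Finally, $\theta/H=1/\omega_u$. ∎

By the two lemmas, the average regret of $a^0$ against any array $c$ is at most

$$\frac1H\sum_j\int\sum_u\big(\mathbb I(c_{u,j}>x)-p_{u,j}\big)(e_{u,j}-\alpha)\,dx+2M\sum_u\frac{\delta_u-1}{\omega_u}.\tag{6}$$

### B.1 Proof of Theorem 3.1

For each residue class $i$ modulo $j$, let $\Pi_i^\pm$ be the product of $1\pm\lambda g_u$ over $u\le T$ in that class. Telescoping within classes gives

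$$\sum_ub_ug_u=1-\frac1{2j}\sum_i(\Pi_i^++\Pi_i^-)\le1-\frac12\exp\Big(\frac{\lambda|\sum_ug_u|-\lambda^2T}j\Big).\tag{7}$$

The inequality uses the arithmetic–geometric mean inequality and $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. The same bound holds for $b'$ and $g'$.

Since $g_u$ is a subgradient of $\ell(r_u,\cdot)$ at $a_u$,

$$-2MT\le\sum_u[\ell(r_u,a_u)-\ell(r_u,a^0_u)]\le M\sum_u(b_ug_u+b'_ug'_u)\le2M.$$

The first inequality holds because $\ell\ge0$ and $\ell(r_u,a_u^0)\le2M$. This proves the last claim of the theorem.

It also shows that $\sum b_ug_u$ and $\sum b'_ug'_u$ are each at least $-2T-1$. The exponential in (7) is then at most $4T+4\le e^\kappa$. So both $|\sum g_u|$ and $|\sum g'_u|$ are at most

$$\min\{T,\ j\kappa/\lambda+\lambda T\}\le2\sqrt{jT\kappa}.$$

Here we use the first entry when $\lambda=1/2$ and the second otherwise. This proves the coverage bound.

For a constant $|c|\le M$, the regret is at most

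$$\sum_ug_u(a_u-c)=M\sum_ug'_u-c\sum_ug_u+M\sum_u(b_ug_u+b'_ug'_u)\le4M\sqrt{jT\kappa}+2M.\qquad∎$$

### B.2 Proof of Theorem 3.2

Fix $j$ and $x$. For $\chi\in\{0,1\}$, clipping does not increase the distance to $\chi$, so

$$(\chi-p_u)(e_u-\alpha)\le\frac{W_u}2\big[(p_u-\chi)^2-(p_{u+1}-\chi)^2\big]+\frac1{2W_u}.$$

The squares lie in $[0,1]$ and $W_u$ is nondecreasing. The first terms therefore sum to at most $W_T/2$ over each stretch of time on which $\chi=\mathbb I(c_{u,j}>x)$ is constant. The number of such maximal stretches integrates over $x$ to $2M+\sum_u|c_{u+1,j}-c_{u,j}|$.

Since $W_u\ge\omega_u$, expression (6) is at most

$$(M+P)W_T+2M\sum_u\delta_u/\omega_u.$$

We have $W_T\le\sqrt2H+\sqrt{\beta\bar\delta T}$. Because $\delta_s\le H$ and $\beta\le1$, we also have $\omega_u^2\ge\beta\sum_{s\le u}\delta_s$. Hence $\sum_u\delta_u/\omega_u\le2\sqrt{\bar\delta T/\beta}$.

Substituting $\beta=M/(M+P)$ bounds (6) by $5\sqrt{M(M+P)\bar\delta T}+\sqrt2(M+P)H$. The coverage step adds at most $2M$. ∎

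### B.3 Proof of Theorem 3.3

It suffices to bound the expected regret on a random instance whose realizations all meet the revision constraints. We first work on a segment of $n\ge H$ targets with a constant comparator. Throughout, $\hat y=0$, and a *fresh bit* is an independent Bernoulli($\alpha$) variable.

**Step 1: blocks with revisions.** Split the segment into blocks of length at most $H$. Give each block a fresh bit $B$ and each target a fresh bit $\xi_u$. With $\mu=M/3$, set $y_u=\mu(2B+\xi_u)$. For the $i$-th target of a block, set

$$\hat q_{u,j}=\begin{cases}3\mu/2,&j\ge i,\\ 2\mu B+\mu/2,&j<i.\end{cases}$$

In the second case, the first observation of the block has already revealed $B$.

Put $\epsilon_{u,j}=B$ in the first case and $\epsilon_{u,j}=\xi_u$ in the second. Then $r_{u,j}\ge\mu/2$ if $\epsilon_{u,j}=1$, and $r_{u,j}\le-\mu/2$ otherwise. This bit is independent of the information at time $u-j$. Hence $a=0$ minimizes every conditional expected loss.

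On $[-\mu/2,\mu/2]$ the loss has slope $\alpha-\epsilon_{u,j}$. The better of the comparators $\pm\mu/2$ therefore gives expected regret at least $\frac\mu2\mathbb E|\Xi|$, where $\Xi=\frac1H\sum_{u,j}(\epsilon_{u,j}-\alpha)$.

Let $Y$ be the conditional expectation of $\Xi$ given the block bits. A block of length $k$ contributes $B-\alpha$ to $Y$ with coefficient $\sum_{i\le k}(H-i+1)/H\ge k/2$. If $\sigma^2$ is the sum of the squared coefficients, then

$$\mathbb EY^2=v\sigma^2,\qquad \mathbb EY^4\le(v+3v^2)\sigma^4\le2v\sigma^4.$$

The inequalities of Jensen and Hölder give

$$\mathbb E|\Xi|\ge\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}\ge v\sigma/\sqrt2.$$

So the expected regret is at least $vM\sqrt\Gamma/17$, where $\Gamma$ is the sum of the squared block lengths.

**Step 2: fitting the profile.** Set $\rho_l=0$ for $l\ge H$. For each power of two $k$ with $2\le k\le H$, use

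$$\Big\lfloor\frac{n(\rho_{k-1}-\rho_{2k-1})}{2Mk}\Big\rfloor$$

blocks of length $k$. By telescoping, they occupy at most $n\rho_1/(2M)\le n$ targets. Fill the rest with blocks of length one.

A block of length $k$ contributes at most $\mu k\,\mathbb I(l<k)$ to $\sum_u\rho_{u,l}$. Telescoping over $k>l$ gives $\sum_u\rho_{u,l}\le n\rho_l$, as required.

Summation by parts and monotonicity give

$$\sum_kk(\rho_{k-1}-\rho_{2k-1})\ge\frac12\sum_kk\rho_{k-1}\ge\frac12\sum_{l\ge1}\rho_l.$$

Rounding loses at most $\sum_kk^2\le2H^2$, so $\Gamma\ge(\delta-1)n/2-2H^2$. Since also $\Gamma\ge n$, we get $3\Gamma+4H^2\ge\delta n$. The expected regret is therefore at least

$$\frac{vM}{30}\big(\sqrt{\delta n}-2H\big).\tag{8}$$

**Step 3: the additive term.** Use instead $\hat q=M/2$ and $y_u=M\epsilon_u$, with no revisions. The first $H$ bits equal one fresh bit $B$, and the others are fresh. Clipping $a$ to $[-M/2,M/2]$ can only lower the loss. In that range, the gain over $a=0$ is $a(\epsilon_u-\alpha)$.

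Only $H(H-1)/2$ forecasts are issued with their bit known. Each gains at most $\frac M2\mathbb E|B-\alpha|=vM$ in expectation, and the others gain zero. After averaging over horizons, the method gains at most $vM(H-1)/2$.

The better of the comparators $\pm M/2$ gains $\frac M2\mathbb E|\sum_u(\epsilon_u-\alpha)|\ge vMH$, by Jensen's inequality. The expected regret is at least $vMH/2$.

Weighting (8) by $5/6$ and this bound by $1/6$ shows that one of the two constructions gives at least $vM(\sqrt{\delta n}+H)/36$.

**Step 4: drift.** Split the targets into $m=1+\lfloor P/M\rfloor$ segments, each of length at least $\lfloor T/m\rfloor\ge\max\{H,T/(2m)\}$. Use independent constructions on the segments. The comparator moves by at most $M$ between segments, so it respects the budget $P$.

The total expected regret is at least $\frac{vM}{36}(\sqrt{\delta mT/2}+mH)$. Since $m\ge(M+P)/(2M)$, the theorem follows. ∎

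### B.4 Proof of Proposition 3.4

Take $y_u=M$ and $\hat y=\hat q=0$. The comparator $M$ has zero loss, and $\ell(M,a)\ge v|a-M|$. Fix $j$, write $\gamma=\gamma_j$, and continue the recursion beyond $T$.

Every maximal run of equal values of $\mathbb I(a_u<M)$ has length at least $j$. This holds for the first run by initialization. If a run of length at least $j$ ends at $s$, then the increments $a_{u+1}-a_u$ for $s\le u<s+j$ are all driven by that run. They point in the direction of the crossing, so the next run also has length at least $j$.

The increments for $j\le u<T$ thus form runs of equal values, of magnitude at least $v\gamma$. Runs of length at least $j$ contain at least $T-2j\ge T/2$ of them.

A run of $n$ increments is an arithmetic progression of $n+1$ points. Pairing points from its two ends gives $\sum|a_u-M|\ge v\gamma n^2/4$ on the run. Each point lies in at most two runs, so the total loss is at least $v^2\gamma jT/16$.

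If $\gamma\ge M/\sqrt{jT}$, this is at least $v^2M\sqrt{jT}/16$. Otherwise $a_u\le M/2$ for all $u\le1+\sqrt{jT}/2$, and the loss is at least $vM\sqrt{jT}/4$. Finally, $\frac1H\sum_j\sqrt j\ge\frac23\sqrt H$. ∎

### B.5 Proof of Theorem 3.5

Write $\phi=\Phi_0$. On $[-H/2,H/2]$ it equals $(z+H/2)^2/(2H)$. For all $z$,

$$\phi(z)-z_+=\frac{(H/2-|z|)_+^2}{2H}\in[0,H/8].\tag{9}$$

**Step 1: upper bound.** The identity $\Phi_{n+1}(z)=\alpha\Phi_n(z+1-\alpha)+(1-\alpha)\Phi_n(z-\alpha)$ gives

$$p_u(e_u-\alpha)=\Phi_{T-u}(Z_u)-\Phi_{T-u+1}(Z_{u-1}).$$

For $\chi\in\{0,1\}$, it follows that

$$\sum_u(\chi-p_u)(e_u-\alpha)\le(Z_T)_+-\phi(Z_T)+\Phi_T(0)\le\Phi_T(0).$$

Since $\delta_u=1$, (6) bounds the regret of $a^0$ by $2M\Phi_T(0)$. This equals $M\mathbb E|S_T+U|$, because $S_T+U$ has mean zero. The coverage step adds at most $2M$.

**Step 2: reduction for the lower bound.** Take $\hat y=0$, $\hat q=M$ and $y_u=2Me_u$ for bits $e_u$. After clipping, write $a_{u,j}=-M+2Mw_{u,j}$ with $w_{u,j}\in[0,1]$. Then

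$$\frac{R_0}{2M}\ge(Z_T)_+-G,\qquad G=\frac1H\sum_{u,j}w_{u,j}(e_u-\alpha).$$

We generate the bits in blocks. Each block repeats one fresh bit $k\le H$ times, where $k$ depends only on earlier bits.

Forecasts issued before the block starts contribute zero to $G$ in conditional expectation. There are $k(k-1)/2$ other forecasts, and each contributes at most $v/H$. The block thus contributes at most $vk(k-1)/(2H)$.

**Step 3: steering.** Let $m=\lceil(\ln H)/v\rceil$ and $T_0=T-mH$. Use blocks of length one until $T_0$. Then, while the current sum $z$ satisfies $|z|\le H/2-1$, and at most $m$ times, use a block of length

$$k=\Big\lfloor\min\Big\{\frac{H/2-z}{1-\alpha},\frac{H/2+z}\alpha\Big\}\Big\rfloor.$$

Let $\tau\le T$ be the time when steering ends, and use blocks of length one afterwards.

Both fractions are at least 1, and their average with weights $1-\alpha$ and $\alpha$ is $H$. So $1\le k\le H$.

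Both possible next sums lie in $[-H/2,H/2]$, where $\phi$ is quadratic. The conditional expected increase of $\phi$ is therefore $vk^2/(2H)$, which is at least the block's expected contribution to $G$. Blocks of length one contribute nothing. Hence

$$\mathbb EG\le\mathbb E\phi(Z_\tau)-\Phi_{T_0}(0).$$

By Jensen's inequality, $\mathbb E(Z_T)_+\ge\mathbb E(Z_\tau)_+$. Therefore

$$\frac{\mathbb ER_0}{2M}\ge\Phi_{T_0}(0)-\mathbb E[\phi(Z_\tau)-(Z_\tau)_+].\tag{10}$$

**Step 4: the two errors.** One outcome of each steering block lands at distance less than 1 from an endpoint, and it has probability at least $v$. So $\mathbb P(|Z_\tau|\le H/2-1)\le(1-v)^m\le1/H$. By (9), the last term of (10) is at most $\frac1{2H}+\frac18\le\frac38$.

Since $\phi'$ is $1/H$-Lipschitz,

$$\Phi_T(0)-\Phi_{T_0}(0)\le\frac{v\,mH}{2H}\le\frac{\ln H}2+\frac18.$$

Substituting into (10) gives $\mathbb ER_0\ge2M\Phi_T(0)-M(1+\ln H)$. ∎

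### B.6 Proof of Corollary 3.6

Omit $u$ and $j$, and let $c\in[-M,M]$ be the conditional quantile, so $F(c)=1-\alpha$. Since $F$ is nondecreasing and $L$-Lipschitz, the conditional expectation of $\ell(r,a)-\ell(r,c)$ satisfies

$$\int_c^a\big(F(x)-(1-\alpha)\big)\,dx\ge\frac{(F(a)-(1-\alpha))^2}{2L}.$$

Average over $u$ and $j$ and take expectations. The left side is at most $\mathbb ER_P/T$, and the Cauchy–Schwarz inequality completes the proof. ∎
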